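# Error Feedback with Momentum Variance Reduction Is Optimal, Constant Included!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fatkhullin, Tyurin and Richtárik (2023) combined the error feedback method EF21 with momentum variance reduction. On nonconvex problems, the resulting method, EF21-MVR, uses $O(\tilde\ell\sigma\delta_0/(n\varepsilon^3))$ samples per worker as $\varepsilon\to0$. The exponent is known to be optimal. The constants in the known upper and lower bounds, however, differ by many orders of magnitude, even for one worker without compression. We close this gap. Under bounded variance and mean-squared smoothness, the minimax sample complexity is
$$\Big(\frac{3\sqrt3}{2}+o(1)\Big)\frac{\tilde\ell\,\sigma\,\delta_0}{n\,\varepsilon^3}.$$
The lower bound covers all randomized algorithms, with unlimited communication and any finite number of adaptive evaluations of each fresh sample. The unmodified EF21-MVR attains it, for every contractive compressor and arbitrarily heterogeneous data. Thus the leading term in the original analysis can be divided by exactly 32, and no algorithm can reduce it further. The proof uses a new hard instance, which keeps moving its gradient onto the directions that the algorithm has not yet seen.

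## 1 Introduction

A stochastic method is usually called optimal when its complexity matches a lower bound up to a numerical factor. In nonconvex optimization this factor is so large that an "optimal" method could still be a thousand times slower than the best one. Bounds of this kind cannot say whether a better gradient estimator is worth looking for. Nor can they say whether compression costs a constant fraction of the samples. We answer both questions for variance-reduced error feedback.

**1.1 Formalism.** There are $n$ workers, and the problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}f_i(x,\xi_i).\tag{1}$$
The distributions $\mathcal D_i$ may be unrelated. Given a starting point $x^0$, we seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.

**1.2 Aiming for the exact number of samples.** We count the samples drawn by each worker. Our goal is the smallest count that suffices in the worst case, up to a factor $1+o(1)$ as $\varepsilon\to0$.

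## 2 Error Feedback, Variance Reduction, and Lower Bounds

**Definition 1 (Contractive compressors).** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is contractive with parameter $\alpha\in(0,1]$ if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

### 2.1 Brief history

Error feedback originates with Seide et al. (2014), and EF21 with Richtárik et al. (2021). Fatkhullin et al. (2023) showed that Polyak momentum lets EF21 run with one sample per round, at a leading cost of order $\varepsilon^{-4}/n$.

Smooth stochastic gradients permit the better order $\varepsilon^{-3}$ (Fang et al., 2018). The momentum estimator STORM/MVR of Cutkosky and Orabona (2019) reaches this exponent without large batches. Fatkhullin et al. (2023, Theorem 7 in Appendix I) inserted that estimator into EF21. Their bound has a leading term of order $\varepsilon^{-3}/n$, followed by terms of order $\varepsilon^{-5/2}$, $\varepsilon^{-7/3}$ and $\varepsilon^{-2}$. Sadiev et al. (2025) later studied normalized, parameter-agnostic versions.

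The closest lower bound is due to Arjevani et al. (2023), who proved that the order $\varepsilon^{-3}$ is necessary under mean-squared smoothness. Distributed versions of such bounds appear in Huang et al. (2022) for compression and in Chen et al. (2026) for variance reduction.

### 2.2 Key issue: the bounds agree only in order

- **The lower bounds lose constants.** They hide one coordinate at a time in the chain function of Carmon et al. (2020), and inherit its large numerical constants.
- **The upper bounds lose constants.** The usual analysis splits the new noise in the estimator by Young's inequality, and it restricts the step-size conservatively.

Exact minimax constants are known in nonparametric estimation (Pinsker, 1980) and in smooth convex minimization (Drori, 2017). For error feedback, Berg Thomsen et al. (2026) obtained tight rates of particular methods on strongly convex problems. We know of no exact minimax constant for finding stationary points of nonconvex functions from stochastic gradients.

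> *How many samples does the best algorithm need? Can a method with biased compression need the same number?*

**Summary of contributions.** Table 1 compares the constants.

- We prove a lower bound with constant $3\sqrt3/2$ for all randomized algorithms. Below this threshold, the worst-case success probability tends to zero.
- We prove that EF21-MVR attains this constant. The remainder is $O(\varepsilon^{-2})$, so both intermediate terms of the earlier bound disappear.
- Taking $n=1$ and $\alpha=1$ shows that STORM with tuned constant parameters is asymptotically minimax in the classical single-machine model.

**Table 1.** The constant multiplying $\tilde\ell\sigma\delta_0/(n\varepsilon^3)$.

| Result | Scope | Constant |
|---|---|---|
| Arjevani et al. (2023) | lower bound, $n=1$ | small, unspecified |
| Fatkhullin et al. (2023) | upper bound, EF21-MVR | $48\sqrt3\approx83.1$ (a) |
| **Theorem 1** | lower bound, every $n$ | $3\sqrt3/2\approx2.598$ |
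| **Corollary 1** | upper bound, EF21-MVR | $3\sqrt3/2\approx2.598$ |

(a) Obtained by optimizing the terms $2\delta_0/(\gamma T)+4\eta\sigma^2/n$ in their proof under their condition $\gamma\le\sqrt{n\eta}/(8\tilde\ell)$, neglecting the initial error.

## 3 Main Results

Fix $n$ and positive numbers $\tilde L,\tilde\ell,\sigma,\delta_0$. The problem class consists of all instances of (1), in all dimensions, that satisfy the following assumptions.

**Assumption 1 (Smoothness and initial gap).** Each $\nabla f_i$ is $L_i$-Lipschitz, with $\frac1n\sum_iL_i^2\le\tilde L^2$. Also, $f(x^0)-\inf f\le\delta_0$.

**Assumption 2 (Bounded variance).** Samples are independent. For all $x$ and $i$, we have $\mathbb E\nabla f_i(x,\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3 (Mean-squared smoothness).** For all $x,x'$ and $i$,
$$\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x',\xi_i)\|^2\le\ell_i^2\|x-x'\|^2,\qquad\text{where }\ \frac1n\sum_i\ell_i^2\le\tilde\ell^2 .$$

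This is the assumption of Arjevani et al. (2023). Fatkhullin et al. (2023) state its almost-sure form and note that the averaged form suffices.

**Definition 2 ($Q$-point algorithms).** In round $t=1,\dots,T$, each worker draws one fresh sample $\xi_i^t$. The algorithm then chooses $Q$ points, adaptively and possibly at random. At each point $x$ it observes $f_i(x,\xi_i^t)$ and $\nabla f_i(x,\xi_i^t)$ for every $i$. After round $T$ it returns an arbitrary point $\hat x$.

Communication is unrestricted, and a batch of size $B$ counts as $B$ rounds. Throughout, we write
$$T_\varepsilon:=\frac{3\sqrt3}{2}\cdot\frac{\tilde\ell\sigma\delta_0}{n\varepsilon^3}.$$

### 3.1 An idealized hard instance

We first describe a nonsmooth *block* that explains the constant. It has a position $u$ in the unit ball of $\mathbb R^m$ and $m$ *keys*. A key is a secret direction, which the algorithm *turns* by moving a tiny distance along it.

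While key $j$ is unturned, the gradient has a component of size $\frac2{\sqrt3}u_j$ along it. A sample shows this component, multiplied by $1/q$, with probability $q$, and otherwise hides it. The variance of this noise and its squared Lipschitz constant in mean square are both at most $4/(3q)$.

Let $\phi(a)=-\frac1{\sqrt3}\log a$ for $a\ge\frac1{2\sqrt m}$, and extend $\phi$ to the left by its tangent line. If $U$ is the set of unturned keys, the value of the block is the convex function
$$\Phi_U(u)=\max_{j\in U}\phi(u_j)\quad\text{if }\|u\|\le1,\qquad \Phi_U(u)=+\infty\quad\text{otherwise}.\tag{2}$$
The empty maximum is $0$. Descending $\Phi_U$ moves the mass of $u$ onto the unturned keys. The next inequality shows that the visible and hidden parts of the gradient cannot both be small.

**Proposition 1.** Let $U\ne\emptyset$ and $G\in\partial\Phi_U(u)$. There is a set $I\subseteq U$ such that $0\le u_j\le|U|^{-1/2}$ for all $j\in I$, and
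$$\|G\|^2+\frac43\sum_{j\in I}u_j^2\ge1 .$$

An informal count now gives the constant. Starting from $u=\mathbf 1/\sqrt m$, the value can drop by at most $\frac{\log m}{2\sqrt3}$. Collecting the keys takes about $\frac{\log m}{nq}$ rounds. Scale gradients by $\varepsilon$ and lengths by $\sigma/\tilde\ell$, and set $q=4\varepsilon^2/(3\sigma^2)$. A chain of blocks with total drop $\delta_0$ then takes about
$$\frac{2\sqrt3\,\tilde\ell\delta_0}{\varepsilon\sigma\log m}\cdot\frac{3\sigma^2\log m}{4n\varepsilon^2}=T_\varepsilon$$
rounds.

### 3.2 The lower bound

To turn this count into a proof, we must smooth the blocks, chain them, and realize the noise as a gradient field, all without losing a constant factor. Appendix A does so.

**Theorem 1.** For every $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property. Suppose that
$$\varepsilon\le c_\kappa\min\Big\{\frac{\sigma}{\sqrt n},\ \frac{\tilde\ell\delta_0}{\sigma},\ \frac{\tilde L\sigma}{\tilde\ell}\Big\}.\tag{3}$$
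Then for every $Q$ there are a dimension $d$ and a distribution over problems satisfying Assumptions 1–3, such that every $Q$-point algorithm with $T\le(1-\kappa)T_\varepsilon$ rounds has
$$\mathbb P\big(\|\nabla f(\hat x)\|\le\varepsilon\big)\le\kappa .$$
In these problems all workers have the same data distribution.

**Remark 1.** Hiding gradient components behind Bernoulli variables is an idea of Arjevani et al. (2023). Our use of a random rotation and a soft projection follows Woodworth and Srebro (2016) and Carmon et al. (2020). Maxima of coordinates have served as hard functions since Nemirovski and Yudin (1983). The new ingredients are the logarithmic block (2) and an assembly of blocks that preserves its constant.

### 3.3 EF21-MVR attains the lower bound

> **Algorithm 1: EF21-MVR** (Fatkhullin et al., 2023)
>
> Each worker sets $w_i^0=g_i^0$ to the average of $B_{\rm init}$ stochastic gradients at $x^0$. For $t=0,\dots,T-1$:
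>
> 1. The server broadcasts $x^{t+1}=x^t-\gamma g^t$, where $g^t=\frac1n\sum_ig_i^t$.
> 2. Worker $i$ computes $w_i^{t+1}=\nabla f_i(x^{t+1},\xi_i^{t+1})+(1-\eta)\big(w_i^t-\nabla f_i(x^t,\xi_i^{t+1})\big)$.
> 3. Worker $i$ sends $c_i^{t+1}=\mathcal C(w_i^{t+1}-g_i^t)$ and sets $g_i^{t+1}=g_i^t+c_i^{t+1}$.
>
> The output $\hat x^T$ is uniform on $x^0,\dots,x^{T-1}$.

**Theorem 2.** Let Assumptions 1–3 hold and let $\mathcal C$ be contractive. Fix $\theta\in(0,1]$ and put $\mu=1+3\theta$. If
$$0<\eta\le\frac{\theta^2\alpha}{40n},\qquad0<\gamma\le\min\Big\{\frac{\sqrt{2n\eta}}{\mu\tilde\ell},\frac{\theta\alpha}{8\tilde L}\Big\},\qquad B_{\rm init}\ge\frac1\eta,$$
then
$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\delta_0}{\gamma T}+\frac{\mu\eta\sigma^2}{2n}+\frac{\mu\sigma^2}{nT}.$$

The main point of the proof is that the cross term between the two sources of noise in step 2 telescopes over time.

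**Corollary 1.** For every $\varepsilon>0$, suitable parameters give $\mathbb E\|\nabla f(\hat x^T)\|^2\le\varepsilon^2$ whenever
$$T\ge T_\varepsilon+378\Big(\frac{\tilde L}{\alpha}+\frac{\tilde\ell}{\sqrt\alpha}\Big)\frac{\delta_0}{\varepsilon^2}+\frac{6\sigma^2}{n\varepsilon^2}.$$
The initial batch satisfies $B_{\rm init}\le\lceil6\sigma^2/(n\varepsilon^2)+40n/\alpha\rceil$.

Let $T^*_Q(\varepsilon)$ be the least number of rounds with which some $Q$-point algorithm achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on the whole class.

**Corollary 2 (The minimax constant).** For every $Q\ge2$,
$$\lim_{\varepsilon\to0}\ \frac{n\varepsilon^3}{\tilde\ell\sigma\delta_0}\,T^*_Q(\varepsilon)=\frac{3\sqrt3}{2}.$$
EF21-MVR attains this limit for every fixed $\alpha$, with its initial batch included in the count.

**• Compression is asymptotically free.** The lower bound allows exact communication, while the upper bound uses any contractive compressor. The leading constant is unchanged even if $\alpha\to0$, provided that $\alpha/\varepsilon\to\infty$.

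**• Two evaluations per sample suffice.** Further evaluations, sample function values, additional momentum sequences and adaptive step-sizes cannot reduce the worst-case leading term.

**• An optimal tuning is explicit.** For fixed $\alpha$, the parameters in Corollary 1 satisfy
$$\eta\sim\frac{2n\varepsilon^2}{3\sigma^2},\qquad\gamma\sim\frac{2n\varepsilon}{\sqrt3\,\tilde\ell\sigma}.$$
To first order, they do not depend on $\alpha$, $\tilde L$ or $\delta_0$.

### 3.4 What remains open

As in Arjevani et al. (2023), the hard dimension grows with $Q$ and $1/\varepsilon$. Our model does not allow a sample to be revisited in a later round.

Our sample functions satisfy Assumption 3 in mean square. Under its almost-sure form, Corollary 1 remains valid, but we do not prove that its constant is optimal.

We also do not determine the constant of the $\varepsilon^{-4}$ rate that holds without Assumption 3. Our smoothing increases the curvature of $f$ by a large constant factor. This is harmless here only because $\tilde L$ does not appear in $T_\varepsilon$.

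## A The Hard Instance (Proofs of Proposition 1 and Theorem 1)

**Proof of Proposition 1.** Let $a=\min_{j\in U}u_j$, and let $I_0$ be the set of minimizers. Since $\phi$ is convex and strictly decreasing,
$$G=-|\phi'(a)|\,\pi+\lambda u .$$
Here $\pi$ is a probability vector supported on $I_0$, and $\lambda\ge0$ vanishes unless $\|u\|=1$. We have $\langle\pi,u\rangle=a$, $a|\phi'(a)|\le1/\sqrt3$ and $\|\pi\|^2\ge1/|I_0|$. Hence
$$\|G\|^2\ge\frac{\phi'(a)^2}{|I_0|}-\frac{2\lambda}{\sqrt3}+\lambda^2\ge\frac{\phi'(a)^2}{|I_0|}-\frac13 .$$

If $a<\frac1{2\sqrt m}$, then $\phi'(a)^2=4m/3$. Thus $\|G\|\ge1$, and we take $I=\emptyset$.

Otherwise take $I=I_0$, and note that $|U|a^2\le1$. With $p=|I|a^2$,
$$\|G\|^2+\frac{4p}3\ge\frac1{3p}+\frac{4p}3-\frac13\ge\frac43-\frac13=1.\qquad\square$$

### A.1 Construction

Fix $\nu\in(0,1/20]$. We write $C$ for absolute constants and $C_\nu$ for constants that depend only on $\nu$. For a smooth vector-valued map $H$ with Jacobian $DH$, let $[H]$ be the larger of $\sup\|DH\|_F$ and the Lipschitz constant of $DH$ in Frobenius norm. A bar, as in $\bar H$, denotes the sum of all components of such a map.

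Fix the following smooth functions.

- The function $\omega:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
- The function $\psi:\mathbb R\to[0,6]$ is nondecreasing, with $\psi'=1$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$.
- The function $W$ vanishes on $[-1,1]$, has $|W'|\le4$, and is nonincreasing on $(-\infty,3]$. Moreover, $W'=-4$ on $(-\infty,-2]\cup[2,3]$ and $W'=4$ on $[4,\infty)$. Consequently $W(a)\ge\max\{-12,\,4|a|-28\}$.
- The radial map $\Pi(w)=c(\|w\|^2)w$ is chosen so that $a\mapsto a\,c(a^2)$ is concave on $[0,\infty)$, equals $a$ for $a\le1+\nu$, and is constant for $a\ge1+2\nu$. In every dimension, $\|\Pi\|\le1+2\nu$, $\|D\Pi\|\le1$, and $D\Pi$ is $C_\nu$-Lipschitz.

The first lemma modifies the products $u_jy_j$ so that their Jacobian is globally bounded, at almost no cost in its Lipschitz constant. It is proved in Section A.3.

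**Lemma 1.** There is $\tau>0$, depending only on $\nu$, such that for every $m$ and all sufficiently small $r>0$ there is a smooth map $\Theta:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ with the following properties.

(a) $\|\Theta\|\le1$, $\Theta(u,0)=0$ and $[\Theta]\le1+8\nu$.

(b) If $\|(u,y)\|<1+\nu$ and $\|(u_j,y_j)\|<\tau$, then $\partial_{y_j}\bar\Theta(u,y)=u_j$.

(c) For $i\ne j$, the component $\Theta_i$ does not vary with $y_j$ while $|y_j|\le2r$.

Property (a) implies
$$\|\nabla\bar\Theta\|\le2\sqrt m,\qquad|\bar\Theta(u,y)|\le2\sqrt m\|y\|,\qquad\|\nabla_u\bar\Theta(u,y)\|\le2\sqrt m\|y\|.\tag{4}$$

We use $N$ blocks. Block $b$ has a position $u_b\in\mathbb R^m$, keys $y_b\in\mathbb R^m$, and a *gate* $z_b\in\mathbb R$. For a scale $\Lambda\ge1$, put $\omega_b=\omega(z_b/\Lambda)$, with $\omega_0=1$ and $\omega_{N+1}=0$. Define
$$A_b=\omega_{b-1}(1-\omega_b),\qquad Z=\sum_{b=1}^{N+1}A_b,\qquad H_{bj}=\frac{A_b}{\sqrt Z}\,\Theta_j(u_b,y_b)\quad(b\le N,\ j\le m).$$
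Opening gate $b$ switches the noise from block $b$ to block $b+1$. Since $A_b\ge\omega_{b-1}-\omega_b$, we have $Z\ge1$. The second lemma is proved in Section A.4.

**Lemma 2.** The following hold for every $N$.

(a) $[H]\le1+8\nu+C/\Lambda$.

(b) $\nabla\bar H$ is $C\sqrt m$-Lipschitz.

(c) $|\partial_{z_b}\bar H|\le C\max_{b'}|\bar\Theta(u_{b'},y_{b'})|$, and this derivative vanishes unless $z_b/\Lambda\in[2,3]$.

**Parameters.** First set $m_0=\lceil4/\tau^2\rceil$, and choose $\Lambda$ so that Lemma 2(a) gives $[H]\le1+9\nu$. Next choose $m>m_0$ so large that
$$19\Lambda\le\nu\frac{\log m}{2\sqrt3},\qquad\log\frac{m+1}{m_0+1}-1-\nu^{-1/2}\ge(1-\nu)\log m.\tag{5}$$
Finally, choose $r\le1$ sufficiently small. All these parameters depend only on $\nu$. In particular, they do not depend on $N$.

**The function.** Let
$$\Psi_U(u)=\min_{u'}\Big\{\Phi_U(u')+\frac{\|u-u'\|^2}{2r}\Big\}$$
be the Moreau envelope of (2). Its gradient $G=\nabla\Psi_U(u)$ is $1/r$-Lipschitz in $u$ and belongs to $\partial\Phi_U(u-rG)$. Also, $0\le\Psi_U\le\Psi_{U'}$ whenever $U\subseteq U'$. Define
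$$\Psi(u,y)=\sum_{U\subseteq[m]}\Psi_U(u)\prod_{j\in U}\big(1-\omega(y_j/r)\big)\prod_{j\notin U}\omega(y_j/r),$$
$$\chi(y)=\omega\Big(3+m_0-m+\sum_j\omega(y_j/r)\Big).$$
Then $\Psi$ is nonincreasing in each $y_j$, and $\chi$ is nondecreasing in each $y_j$. Set
$$F_0=\sum_{b=1}^N\Big[\Psi(u_b,y_b)+r\sqrt m\sum_jW\Big(\frac{y_{bj}}r\Big)+\Lambda W\Big(\frac{z_b}\Lambda\Big)-\Lambda\chi(y_b)\psi\Big(\frac{z_b}\Lambda\Big)\Big].$$

A sample $\xi$ consists of independent Bernoulli($q$) variables $\xi_{bj}$. The sample function and its mean are
$$F(\cdot,\xi)=F_0-\frac2{\sqrt3}\sum_{b,j}\frac{\xi_{bj}}qH_{bj},\qquad F=F_0-\frac2{\sqrt3}\bar H .$$
The starting point has $u_b=\mathbf1/\sqrt m$, $y_b=0$ and $z_b=0$ for all $b$.

### A.2 Proof of Theorem 1

**Part I. Initial gap and smoothness.** At the starting point, $F\le N\frac{\log m}{2\sqrt3}$.

At any point, $\Psi\ge0$, and the two gate terms of a block sum to at least $-18\Lambda$. By (4), the remaining terms of block $b$ sum to at least
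$$4\sqrt m\|y_b\|_1-28m^{3/2}r-\frac4{\sqrt3}\sqrt m\|y_b\|\ge-1 .$$
By (5), the initial gap is therefore at most
$$(1+\nu)N\frac{\log m}{2\sqrt3}.\tag{6}$$

Each difference $\Psi_U-\Psi_\emptyset$ takes values in $[0,\phi(-1)]$. Its gradient has norm at most $2/r$, because both proximal points lie in the unit ball. Writing $\Psi$ as $\Psi_\emptyset$ plus a weighted sum of these differences shows that $\nabla\Psi$ is $C_\nu$-Lipschitz. The summands of $F_0$ involve disjoint variables. Together with Lemma 2(b), this shows that $\nabla F$ is $C_\nu$-Lipschitz, uniformly in $N$.

**Part II. The gradient is large until the last gate moves.** We claim that
$$|z_N|<2\Lambda\quad\Longrightarrow\quad\|\nabla F\|\ge1-\nu.\tag{7}$$
Suppose that some point violates (7).

*Keys.* The terms containing $\Psi$ and $\chi$ are nonincreasing in $y_{bj}$, and are constant in $y_{bj}$ for $y_{bj}\ge3r$. By (4), the term containing $\bar H$ contributes at most $3\sqrt m$ in absolute value to $\partial_{y_{bj}}F$. So, at every point,
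$$\partial_{y_{bj}}F\le-\sqrt m\ \text{ if }\ \frac{y_{bj}}r\in(-\infty,-2]\cup[2,3],\qquad\partial_{y_{bj}}F\ge\sqrt m\ \text{ if }\ \frac{y_{bj}}r\ge4.\tag{8}$$
At our point, each key is therefore either *unturned* ($|y_{bj}|<2r$) or *turned* ($3r<y_{bj}<4r$). In particular, $\|y_b\|\le4r\sqrt m$.

Let $U_b$ be the set of unturned keys of block $b$. Then $\Psi(\cdot,y_b)=\Psi_{U_b}$. Moreover, $\chi(y_b)=1$ if $|U_b|\le m_0$, and $\chi(y_b)=0$ otherwise.

*Gates.* By (4) and Lemma 2(c),
$$\big|\partial_{z_b}F-W'(z_b/\Lambda)+\chi(y_b)\psi'(z_b/\Lambda)\big|\le Cmr\le\nu .$$
Hence each gate is either *closed* ($|z_b|<2\Lambda$) or *open* ($3\Lambda<z_b<4\Lambda$). If gate $b$ is closed, then $|U_b|>m_0$, since otherwise $\partial_{z_b}F\le-1+\nu$.

All the $A_b$ now equal $0$ or $1$, and $A_{N+1}=0$. So exactly $Z\ge1$ blocks have $A_b=1$. Each of these *active* blocks has a closed gate.

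*Active blocks.* Fix an active block $b$, and let $G=\nabla\Psi_{U_b}(u_b)$. By (4),
$$\|\nabla_{u_b}F-G\|\le\frac{10mr}{\sqrt Z}.$$
Thus $\|G\|\le2$, and the proximal point $u'=u_b-rG$ lies within $2r$ of $u_b$. Apply Proposition 1 to $G\in\partial\Phi_{U_b}(u')$ to obtain a set $I$. For small $r$,
$$\|(u_b,y_b)\|\le1+2r+4r\sqrt m<1+\nu,\qquad\|(u_{bj},y_{bj})\|\le m_0^{-1/2}+4r<\tau\quad(j\in I).$$
Lemma 1(b) and $W'\le0$ on $(-2,2)$ now give $\partial_{y_{bj}}F\le-\frac2{\sqrt{3Z}}u_{bj}$ for $j\in I$. Since $u'_I\ge0$, the positive part of $(u_{bj})_{j\in I}$ lies within $2r$ of $u'_I$. Therefore
$$\|\nabla_{(u_b,y_b)}F\|\ge\Big(\|G\|^2+\frac4{3Z}\|u'_I\|^2\Big)^{1/2}-\frac{13mr}{\sqrt Z}\ge\frac{1-\nu}{\sqrt Z}.$$
Summing the squares over the $Z$ active blocks gives $\|\nabla F\|\ge1-\nu$. This contradiction proves (7).

**Part III. Hiding the keys and gates.** Collect the keys and gates in $s=(y,z)\in\mathbb R^{d_0}$, where $d_0=N(m+1)$. Every derivative $\partial_{s_k}F$ is bounded. By (8) and Lemma 2(c), it has the sign of $s_k$ once $|s_k|\ge4\Lambda$. So there is $\Gamma\ge1$, possibly depending on $N$, such that everywhere
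$$\|\nabla_sF\|\le\Gamma,\qquad\langle\nabla_sF,s\rangle\ge-\Gamma .$$

Put $\vartheta=\nu^2/(2\Gamma)$ and $\varrho(v)=R\,\Pi(v/R)$ for $v\in\mathbb R^{d_1}$. Take $R\ge(\Gamma+1)/\vartheta$ so large that $D\varrho$ is $(\nu/\Gamma)$-Lipschitz. This choice does not depend on $d_1$. For a uniformly random $d_1\times d_0$ matrix $O$ with orthonormal columns, define
$$\hat F(u,v,\xi)=F\big(u,O^\top\varrho(v),\xi\big)+\frac\vartheta2\|v\|^2 .$$
Write $\hat F$ for its mean, and start at $v=0$. The bound (6) still holds, and $\nabla\hat F$ is $C_\nu$-Lipschitz.

The map $\hat H(u,v)=H(u,O^\top\varrho(v))$ satisfies $[\hat H]\le(1+\nu)[H]\le1+11\nu$. Let $\Delta(x)=\nabla\hat F(x,\xi)-\nabla\hat F(x)$ be the noise at $x=(u,v)$. The variables $\xi_{bj}/q-1$ are independent and centered, with variance at most $1/q$. Hence
$$\mathbb E\|\Delta(x)\|^2\le\frac{4(1+11\nu)^2}{3q},\qquad\mathbb E\|\Delta(x)-\Delta(x')\|^2\le\frac{4(1+11\nu)^2}{3q}\|x-x'\|^2.\tag{9}$$

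If $\|v\|>R$, then $\|\nabla_v\hat F\|\ge\vartheta R-\Gamma\ge1$. If $\|v\|\le R$, then $\varrho$ is the identity near $v$, and $O^\top\nabla_v\hat F=\nabla_sF+\vartheta s$. In that case $\|\nabla\hat F\|^2\ge\|\nabla F\|^2-\nu^2$. Together with (7), this gives
$$|z_N|<2\Lambda\quad\Longrightarrow\quad\|\nabla\hat F(u,v)\|\ge1-2\nu,\qquad\text{where }(y,z)=O^\top\varrho(v).\tag{10}$$

**Part IV. Counting rounds.** Give every worker the sample function $\hat F(\cdot,\xi)$. We define release times that depend on the samples alone. Set $t_0=1$.

- Key $(b,j)$ is released in the first round $t\ge t_{b-1}$ in which some worker draws $\xi_{bj}=1$.
- Gate $b$ is released in round $t_b$, the first round by whose end at most $m_0$ keys of block $b$ remain unreleased.

Let $J_t$ be the set of coordinates of $s$ released in rounds $1,\dots,t$. Consider the open set on which $|s_k|<r$ for all $k\notin J_t$. We claim that, on this set, no sample function $F(\cdot,\xi_i^t)$ of round $t$ depends on the unreleased coordinates.

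Indeed, $\omega$ and $W$ vanish at the rescaled values of those coordinates. If gate $b$ is unreleased, then more than $m_0$ of its keys are unreleased, so $\chi(y_b)=0$. If key $(b,j)$ is unreleased, then by Lemma 1(c) it can affect only $H_{bj}$. In that case either $\xi_{bj}=0$ for all workers in round $t$, or gate $b-1$ is unreleased and $A_b=0$. This proves the claim.

Fix all samples and the internal randomness of the algorithm. Consider a *simulated run* in which round $t$ is answered with the columns of $O$ outside $J_t$ replaced by zero. Every query of round $t$ in this run is a function of the columns in $J_t$. The same holds for the output, with $t=T$.

Given those columns, any other column $o_k$ is uniform on the unit sphere of their orthogonal complement. Since $\|\varrho\|\le2R$, Markov's inequality gives, at each such point $(u,v)$,
$$\mathbb P\big(|\langle o_k,\varrho(v)\rangle|\ge r\big)\le\frac{4R^2}{r^2(d_1-d_0)}.$$
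There are at most $(QT_\varepsilon+1)d_0$ such events. Choose $d_1$ so large that, with probability at least $1-\nu$, none of them occurs. Then the real and simulated sample functions agree in a neighborhood of every simulated query. By induction, the two runs coincide. If also $t_N>T$, the output satisfies $|z_N|<r$, and (10) applies.

It remains to estimate $t_N$. Put $\rho=-n\log(1-q)$, and suppose that $\rho\le1$. The Bernoulli variables of block $b$ are independent of those of earlier blocks. Hence the release delays of its keys after round $t_{b-1}$ are independent copies of $\lfloor E/\rho\rfloor$, where $E$ is standard exponential.

The increments $t_b-t_{b-1}$ are therefore independent copies of $\lfloor X/\rho\rfloor$, where $X$ is the $(m-m_0)$-th smallest of $m$ independent standard exponentials. By memorylessness,
$$\mathbb EX=\sum_{k=m_0+1}^m\frac1k\ge\log\frac{m+1}{m_0+1},\qquad\operatorname{Var}X=\sum_{k=m_0+1}^m\frac1{k^2}\le1 .$$
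Since $\rho\lfloor X/\rho\rfloor\ge X-1$, Chebyshev's inequality and (5) show that
$$t_N>(1-\nu)\frac{N\log m}\rho\tag{11}$$
with probability at least $1-\nu$.

**Part V. Rescaling.** Set
$$\varepsilon'=\frac\varepsilon{1-3\nu},\qquad\lambda=\frac{(1+\nu)\sigma}{\tilde\ell},\qquad q=\frac{4(1+11\nu)^2\varepsilon'^2}{3\sigma^2},\qquad N=\Big\lfloor\frac{2\sqrt3\,\delta_0}{(1+\nu)\varepsilon'\lambda\log m}\Big\rfloor .$$
Let $f_i(x,\xi)=\varepsilon'\lambda\,\hat F(x/\lambda,\xi)$ for every $i$, with the starting point scaled accordingly.

By (6), the initial gap is at most $\delta_0$. By (9), the variance is at most $\sigma^2$. We may take
$$L_i=\frac{C_\nu\varepsilon}\lambda,\qquad\ell_i^2=\frac{\sigma^2+C_\nu^2\varepsilon^2}{\lambda^2}.$$

Choose the constant in (3) small enough in terms of $\nu$. Then $L_i\le\tilde L$ and $\ell_i\le\tilde\ell$, so Assumptions 1–3 hold. Moreover, $N\ge1/\nu$ and $\rho\le(1+\nu)nq\le1$. The right side of (11) is then at least
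$$(1-C\nu)\,\frac{2\sqrt3\,\tilde\ell\delta_0}{\varepsilon\sigma}\cdot\frac{3\sigma^2}{4n\varepsilon^2}=(1-C\nu)T_\varepsilon .$$
So if $T\le(1-C\nu)T_\varepsilon$, then with probability at least $1-2\nu$,
$$\|\nabla f(\hat x)\|\ge(1-2\nu)\varepsilon'>\varepsilon .$$
Taking $\nu$ small in terms of $\kappa$ completes the proof. $\square$

### A.3 Controlling the noise of one block (proof of Lemma 1)

In this proof, $C_\nu$ does not depend on $\tau$, $m$ or $r$. For $p\in\mathbb R^2$, let
$$\beta(p)=1-\omega\big(2+\iota\log(\|p\|/\tau)\big),\qquad\beta(0)=1,\qquad h(p)=p_1p_2\,\beta(p).$$
Take $\iota$ to be a small multiple of $\nu$, so that $\|p\|\|\nabla\beta\|\le\nu$ and $\|p\|^2\|\nabla^2\beta\|\le\nu$. Then $\beta=1$ for $\|p\|\le\tau$, and $\beta=0$ for $\|p\|\ge\tau_1:=\tau e^{1/\iota}$. If $\Sigma$ is the matrix that swaps the two coordinates, the product rule gives
$$\|\nabla h-\beta\Sigma p\|\le\nu\|p\|,\qquad\|\nabla^2h-\beta\Sigma\|\le3\nu,\qquad|h|\le\tau_1\|p\|,\qquad\|\nabla h\|\le2\tau_1.\tag{12}$$

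Write $w=(u,y)$ and $\mathbf h(w)=(h(u_j,y_j))_{j\le m}$. Define
$$S(w)=\|u\|^2+\sum_jy_j^2\,\omega(|y_j|/r),\qquad k(w)=c(S(w))\in(0,1],\qquad\Theta=k\,\mathbf h .$$
Property (c) and the identity $\Theta(u,0)=0$ are immediate. Property (b) holds because $S\le\|w\|^2$, so that $k=1$ near the point in question.

To prove the bounds in (a), note that
$$\big|S-\|w\|^2\big|\le9mr^2,\qquad\|\nabla S-2w\|\le Cr\sqrt m,\qquad\|\nabla^2S\|\le C .$$
Also, $|c^{(i)}(S)|\le C_\nu(1+S)^{-i-1/2}$ for $i=0,1,2$. For $mr^2\le1$, the chain rule therefore gives
$$k+\|\nabla k\|+\|\nabla^2k\|\le\frac{C_\nu}{1+\|w\|}.\tag{13}$$
The same estimates show that $\tilde\Pi(w):=k(w)w$ and its Jacobian converge uniformly to $\Pi$ and $D\Pi$ as $r\to0$. For small $r$ we thus have
$$\|\tilde\Pi\|\le1+3\nu,\qquad\|D\tilde\Pi\|\le1+\nu,\qquad\|w\|\|\nabla k\|=\|D\tilde\Pi-kI\|\le3 .$$

Now write $D\Theta=k\,D\mathbf h+\mathbf h\,\nabla k^\top$. We bound the two terms separately.

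*The term $\mathbf h\nabla k^\top$.* The rows of $D\mathbf h$ have disjoint supports. So (12) gives $\|\mathbf h\|\le\tau_1\|w\|$ and $\|D\mathbf h\|_{\rm op}\le2\tau_1$. By (13), the Frobenius norm of $\mathbf h\nabla k^\top$, its Lipschitz constant, and $\|\Theta\|$ are all at most $C_\nu\tau_1$. Choose $\tau$ so that $C_\nu\tau_1\le\nu$.

*The term $k\,D\mathbf h$.* Apart from entries that vanish identically, its entries are those of the vector $k\nabla\bar{\mathbf h}$. Let $M$ be the block-diagonal matrix with blocks $\beta(u_j,y_j)\Sigma$, so that $\|M\|\le1$. By (12),
$$\nabla\bar{\mathbf h}=Mw+e,\qquad\nabla^2\bar{\mathbf h}=M+E,\qquad\text{with }\|e\|\le\nu\|w\|,\quad\|E\|\le3\nu .$$
Hence $\|k\nabla\bar{\mathbf h}\|\le(1+\nu)(1+3\nu)\le1+7\nu$, and
$$\|D(k\nabla\bar{\mathbf h})\|=\|M\,D\tilde\Pi+kE+e\nabla k^\top\|\le1+7\nu .$$

Adding the two terms gives $[\Theta]\le1+8\nu$. $\square$

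### A.4 Controlling the weights of the blocks (proof of Lemma 2)

First take $\Lambda=1$. Each $A_b$ takes values in $[0,1]$, depends on at most two gates, and has a bounded Hessian. Each gate appears in two of these functions. A nonnegative function $g$ with $\|\nabla^2g\|\le C$ satisfies $\|\nabla g\|^2\le2Cg$. For $A=(A_b)_{b\le N}$, we conclude that
$$\|A\|^2\le Z,\qquad\|DA\|_F^2\le CZ,\qquad\|\nabla Z\|^2\le CZ,\qquad\|\nabla^2Z\|\le C,$$
and that $DA$ is $C$-Lipschitz in Frobenius norm. Thus $\zeta=Z^{-1/2}$ satisfies
$$\|\nabla\zeta\|\le CZ^{-1},\qquad\|\nabla^2\zeta\|\le CZ^{-3/2},\qquad|\partial_{z_b}\zeta|\le CZ^{-3/2}.\tag{14}$$
By the product rule, $\hat A=\zeta A$ has $\|\hat A\|\le1$ and $[\hat A]\le C$. For general $\Lambda\ge1$ all these bounds persist, and the last one improves to $[\hat A]\le C/\Lambda$.

(a) Differentiate $H_b=\hat A_b\Theta(u_b,y_b)$ once and twice. The terms in which all derivatives fall on $\Theta$ contribute at most $[\Theta]$, because $\|\hat A\|\le1$. The other terms contribute at most $C[\hat A]$, because $\|\Theta\|\le1$ and $\|D\Theta\|_F\le2$.

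(b) We have $\bar H=\zeta Y$, where $Y=\sum_{b\le N}A_b\bar\Theta(u_b,y_b)$. The function $\bar\Theta$ and its first two derivatives are bounded by $2\sqrt m$. Every variable occurs in at most two summands of $Y$. Hence
$$|Y|\le C\sqrt m\,Z,\qquad\|\nabla Y\|\le C\sqrt{mZ},\qquad\|\nabla^2Y\|\le C\sqrt m .$$
Together with (14), this gives $\|\nabla^2(\zeta Y)\|\le C\sqrt m$.

(c) Let $a=\max_{b'}|\bar\Theta(u_{b'},y_{b'})|$. Then $|Y|\le aZ$ and $|\partial_{z_b}Y|\le Ca$, so (14) gives the bound. The derivative vanishes when $z_b/\Lambda\notin[2,3]$, because $\omega'$ does. $\square$

## B EF21-MVR (Proofs of Theorem 2 and Corollaries 1 and 2)

**Proof of Theorem 2.** We use the error decomposition of Fatkhullin et al. (2023), with a sharper treatment of the estimator. All sums over $t$ run from $0$ to $T-1$. Put
$$\mathcal G=\sum_t\mathbb E\|g^t\|^2,\qquad\mathcal N=\tilde\ell^2\gamma^2\mathcal G+\eta^2\sigma^2T+2\eta\sigma^2 .$$

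**Part I. Controlling the error of the estimator.** Let $e_i^t=w_i^t-\nabla f_i(x^t)$, and let $\Delta_i(x)=\nabla f_i(x,\xi_i^{t+1})-\nabla f_i(x)$. Then
$$e_i^{t+1}=(1-\eta)e_i^t+\zeta_i^t,\qquad\zeta_i^t=\Delta_i(x^{t+1})-(1-\eta)\Delta_i(x^t).$$
Given the past, the vectors $\zeta_1^t,\dots,\zeta_n^t$ are centered and independent. We use the identity
$$\|a-(1-\eta)b\|^2=(1-\eta)\|a-b\|^2+\eta\big(\|a\|^2-\|b\|^2\big)+\eta^2\|b\|^2 .$$
Let $s_i^t\in[0,\sigma^2]$ be the expected variance of a fresh stochastic gradient of worker $i$ at $x^t$. The identity and Assumption 3 give
$$\mathbb E\|\zeta_i^t\|^2\le\ell_i^2\gamma^2\,\mathbb E\|g^t\|^2+\eta(s_i^{t+1}-s_i^t)+\eta^2\sigma^2 .$$
The middle term telescopes. Since $\mathbb E\|e_i^0\|^2\le\sigma^2/B_{\rm init}\le\eta\sigma^2$, we obtain
$$\frac1n\sum_i\Big(\mathbb E\|e_i^0\|^2+\sum_t\mathbb E\|\zeta_i^t\|^2\Big)\le\mathcal N.\tag{15}$$

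Next, $\mathbb E\|e_i^{t+1}\|^2=(1-\eta)^2\mathbb E\|e_i^t\|^2+\mathbb E\|\zeta_i^t\|^2$. By induction, $\mathbb E\langle e_i^t,e_j^t\rangle=0$ for $i\ne j$. Therefore
$$\tilde P:=\frac1n\sum_{i,t}\mathbb E\|e_i^t\|^2\le\frac{\mathcal N}{\eta(2-\eta)},\qquad\sum_t\mathbb E\Big\|\frac1n\sum_ie_i^t\Big\|^2=\frac{\tilde P}n.\tag{16}$$

**Part II. Controlling the error of the compressor.** We have
$$w_i^{t+1}-g_i^t=(w_i^t-g_i^t)+\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)-\eta e_i^t\big)+\zeta_i^t .$$
Apply Definition 1, use that $\zeta_i^t$ is centered, and apply Young's inequality with parameter $\alpha/2$. This gives
$$\mathbb E\|g_i^{t+1}-w_i^{t+1}\|^2\le\Big(1-\frac\alpha2\Big)\mathbb E\|g_i^t-w_i^t\|^2+\frac4\alpha\Big(L_i^2\gamma^2\mathbb E\|g^t\|^2+\eta^2\mathbb E\|e_i^t\|^2\Big)+\mathbb E\|\zeta_i^t\|^2 .$$
Sum over $t$ and average over $i$. Using $g_i^0=w_i^0$, (15), (16) and $\eta\le\alpha$, we get
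$$\tilde V:=\frac1n\sum_{i,t}\mathbb E\|g_i^t-w_i^t\|^2\le\frac{8\tilde L^2\gamma^2}{\alpha^2}\mathcal G+\frac{10}\alpha\mathcal N.\tag{17}$$

**Part III. Combining the bounds with descent.** Since $f$ is $\tilde L$-smooth,
$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\frac\gamma2(1-\gamma\tilde L)\|g^t\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2 .$$
Sum this over $t$, and split the last term by Young's inequality with parameter $\theta$:
$$\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\delta_0}\gamma-(1-\gamma\tilde L)\mathcal G+(1+\theta)\frac{\tilde P}n+\frac2\theta\tilde V .$$
The conditions on $\eta$ and $\gamma$ imply
$$\frac{1+\theta}{2-\eta}\le\frac{1+2\theta}2,\qquad\frac{20}{\theta\alpha}\le\frac\theta{2n\eta},\qquad\gamma\tilde L+\frac{16\tilde L^2\gamma^2}{\theta\alpha^2}\le\frac\theta2 .$$
Inserting (16) and (17) therefore gives
$$\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\delta_0}\gamma-\Big(1-\frac\theta2\Big)\mathcal G+\frac\mu{2n\eta}\mathcal N .$$
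The total coefficient of $\mathcal G$ is nonpositive, because $\mu\tilde\ell^2\gamma^2/(2n\eta)\le1/\mu\le1-\theta/2$. Dropping this term and dividing by $T$ proves the theorem. $\square$

**Proof of Corollary 1.** Put
$$a=\frac{\sqrt3\,\tilde\ell\sigma}{2n\varepsilon},\qquad b=\frac{\tilde L}\alpha+\frac{\tilde\ell}{\sqrt\alpha},\qquad\theta=\min\Big\{1,\frac{18b}a\Big\},\qquad\eta=\min\Big\{\frac{2n\varepsilon^2}{3\mu\sigma^2},\frac{\theta^2\alpha}{40n}\Big\}.$$
Take $B_{\rm init}=\lceil1/\eta\rceil$ and the largest $\gamma$ allowed by Theorem 2. Since $\mu\le4$ and $\mu^{3/2}\le1+7\theta$,
$$\frac1\gamma=\max\Big\{\mu^{3/2}a,\ \frac{\sqrt{20}\,\mu\tilde\ell}{\theta\sqrt\alpha},\ \frac{8\tilde L}{\theta\alpha}\Big\}\le\max\Big\{(1+7\theta)a,\ \frac{18b}\theta\Big\}\le a+126b .$$
The middle term in Theorem 2 is at most $\varepsilon^2/3$. It thus suffices that
$$T\ge\frac{3\delta_0}{\gamma\varepsilon^2}+\frac{6\sigma^2}{n\varepsilon^2}.$$
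As $3a\delta_0/\varepsilon^2=T_\varepsilon$, this is implied by the stated condition on $T$.

If $\theta<1$, then $\theta^2\alpha\ge432n^2\varepsilon^2/\sigma^2$, so the first entry attains the minimum defining $\eta$. If $\theta=1$, the second entry is $\alpha/(40n)$. In both cases the bound on $B_{\rm init}$ follows. $\square$

**Proof of Corollary 2.** EF21-MVR is a 2-point algorithm with $T+B_{\rm init}$ rounds. Corollary 1 and Jensen's inequality give $T_Q^*(\varepsilon)\le T_\varepsilon+O(\varepsilon^{-2})$.

For the converse, fix $\kappa\in(0,1)$ and apply Theorem 1 with accuracy $\varepsilon/(1-\kappa)$. For small $\varepsilon$, any algorithm with at most $(1-\kappa)^4T_\varepsilon$ rounds has $\|\nabla f(\hat x)\|>\varepsilon/(1-\kappa)$ with probability at least $1-\kappa$. Hence $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$ on some problem in the class. Letting $\kappa\to0$ gives $\liminf_{\varepsilon\to0}T_Q^*(\varepsilon)/T_\varepsilon\ge1$. $\square$
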